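# Resonance between thresholds under coordinated reciprocity

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperation in repeated social dilemmas survives mistakes only if players can find their way back to it. Under coordinated reciprocity (*CORE*), a player resumes cooperation when a tally of consistent actions reaches a threshold, and numerical work shows that this succeeds even between players with different thresholds. However, it has remained unclear how long such players need to recover, who pays for the recovery, and which threshold benefits. We answer these questions for the infinitely repeated donation game with thresholds $m,n\ge2$ and a small error probability $\varepsilon$. Without errors, recovery is governed by the least common multiple of $m-1$ and $n-1$. With errors, the mean recovery time is $\kappa(mn+m+n-3)-3$, where $\kappa=(m+n-2g)/(m+n-2)$ and $g=\gcd(m-1,n-1)$. The relative error of this formula is $O(\varepsilon)$, uniformly over all thresholds. We deduce that imitation with rare mutations of step one favors a threshold of order $\varepsilon^{-1/2}$, and we locate it to within rounding. For generic payoffs and small $\varepsilon$, whether this threshold also withstands distant thresholds in pairwise competition depends on the prime factors of its predecessor. In an infinite population with a benefit-to-cost ratio above three, it does so exactly when that predecessor is prime.

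## Introduction

Repeated interactions can sustain cooperation because a player who defects today can be punished tomorrow [1, 2]. When actions are occasionally misimplemented, punishment also falls on players who meant to cooperate. A successful strategy therefore needs a way to end it. Win-Stay, Lose-Shift does so after one round of mutual defection [3]. All-or-none strategies wait for a longer run of identical actions, which makes them stable at lower benefit-to-cost ratios [4, 5].

Several recent strategies replace the detailed record of past rounds by a summary. Examples include cumulative reciprocity [6], adaptive coordination [7] and hysteretic trust [8]. Zhang, Lin, Zhou and Wang [9] introduced *CORE*, whose summary is a consistency index that is compared with a threshold. They obtained its cooperation rate under self-play in closed form and gave an equilibrium condition.

They also made two numerical observations. First, *CORE* players with different thresholds cooperate at high rates, whereas all-or-none players with different memory lengths do not. Second, when many thresholds compete, an intermediate one is most common. The first property is valuable, since it frees players from having to agree on the length of a punishment. To our knowledge, neither observation has been treated analytically. Payoffs between unequal thresholds have been available only by solving a separate linear system for each pair, and this does not reveal how far the compatibility extends.

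Here, we ask how players with different thresholds become reconciled. We show that a *CORE* player acts as a clock whose period is its threshold minus one, and that cooperation resumes when the clocks strike together. Errors can shift the clocks into phases in which they never coincide, so even very rare errors change the mean recovery time at leading order. We determine this time, and each player's share of the cost, for all thresholds of at least two and all small error rates. Because the estimate is uniform in the thresholds, it also determines which threshold is favored by rare stepwise mutations and, for generic payoffs, when that threshold can be displaced by a distant one.

## Results

***CORE* with different thresholds.** Two players repeat the donation game infinitely often. Cooperation costs the donor $c>0$ and gives the recipient $b>c$. A round is *consistent* if the implemented actions coincide.

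Following [9], a *CORE* player with threshold $m$ keeps an index $x\in\{0,\dots,m\}$, initially zero, and intends to cooperate exactly when $x=m$. After a consistent round the index becomes $\min(x+1,m)$. After an inconsistent round it becomes $0$ if $x=m$, and $\max(x-1,0)$ otherwise. Each intended action is reversed independently with probability $\varepsilon$. Errors change the consistency of a round when exactly one player errs, which has probability
$$\eta=2\varepsilon(1-\varepsilon).$$

Player 1 has threshold $m$ and index $x$, and player 2 has threshold $n$ and index $y$. Throughout, all thresholds are at least 2. Threshold 1 is Win-Stay, Lose-Shift and behaves differently: against a larger threshold and without errors, the indices alternate forever between $(0,0)$ and $(1,1)$.

The pair remains in the cooperative state $(m,n)$ for $1/\eta$ rounds on average and then falls to $(0,0)$. We call the passage from $(0,0)$ back to $(m,n)$ a *recovery*. An *offer* is a round in which only one player intends to cooperate. Let $T$ be the mean length of a recovery, and let $U_1,U_2$ be the mean numbers of offers that the two players make during it. These means are finite, since a long run of consistent rounds leads to $(m,n)$ from every state.

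By the renewal-reward theorem, the fraction of time spent at $(m,n)$ and the two cooperation rates are
$$v=\frac1{1+\eta T},\qquad \rho_l=\varepsilon+(1-2\varepsilon)\frac{1+\eta U_l}{1+\eta T}\quad(l=1,2).\tag{1}$$
The payoff of player 1 is $\pi(m,n)=b\rho_2-c\rho_1$. Thus $T$, $U_1$ and $U_2$ determine the whole payoff matrix.

**Recovery without further errors.** The error-free process can be solved for any number of players. In a group, we call a round consistent if all actions coincide.

**Proposition 1.** *Let players with thresholds $m_1,\dots,m_k\ge2$ start from index zero and make no errors. Let $\ell=\operatorname{lcm}(m_1-1,\dots,m_k-1)$, and let $S$ be the number of integers in $[1,\ell-1]$ divisible by at least one $m_i-1$. Then the players first reach their thresholds together after exactly $\ell+2S+1$ rounds.*

Every group therefore recovers, although it may take very long. Thresholds 8, 9 and 10 need 839 rounds. By the prime number theorem, a group containing the thresholds $2,\dots,M$ needs $e^{(1+o(1))M}$ rounds.

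For two players, write
$$p=m-1,\qquad q=n-1,\qquad g=\gcd(p,q).$$
Then $S=(p+q)/g-2$, and the error-free recovery time is
$$T^{0}=\frac{mn+m+n-3}{g}-3.\tag{2}$$
We call two distinct thresholds *resonant* if $g>1$.

**Recovery under implementation errors.** For resonant thresholds, $T$ does not tend to $T^0$ as $\varepsilon\to0$. The factor $1/g$ in (2) has to be replaced by
$$\kappa=\frac{m+n-2g}{m+n-2}.\tag{3}$$

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and all $m,n\ge2$,*
$$T=(1+O(\varepsilon))\,\big[\kappa(mn+m+n-3)-3\big],\tag{4}$$
$$U_1+1=(1+O(\varepsilon))\,\kappa(n-1),\qquad U_2+1=(1+O(\varepsilon))\,\kappa(m-1),\tag{5}$$
$$U_1-U_2=(1+O(\varepsilon))\,\kappa(n-m).\tag{6}$$
*The implied constants do not depend on $m$ or $n$.*

The gap between (2) and (4) has a simple cause. An error made during a recovery can shift the relative phase of the clocks by one step. If $g>1$, they then miss each other until further errors restore the phase modulo $g$. For fixed thresholds, such an episode has probability of order $\varepsilon$ and length of order $1/\varepsilon$, so its contribution to the mean survives in the limit. For example:

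| Thresholds | $g$ | $T^0$ | $\lim_{\varepsilon\to0}T$ |
|---|---|---|---|
| 11 and 11 | 10 | 11 | 11 |
| 11 and 20 | 1 | 245 | 245 |
| 11 and 21 | 10 | 23 | 101 |
| 11 and 22 | 1 | 269 | 269 |

If $m\ne n$, then $p+q\ge3g$ and hence $1/3<\kappa\le1$. The mean recovery time is therefore of order $mn$ for every unequal pair, however strong the resonance. By (1), this gives the range of the compatibility observed in [9]. As $\varepsilon\to0$, with thresholds allowed to depend on $\varepsilon$,
$$v\to1\iff \begin{cases}\varepsilon m\to0,& m=n,\\ \varepsilon mn\to0,& m\ne n.\end{cases}$$
Equation (6) shows who pays: the player with the lower threshold makes about $\kappa|n-m|$ more offers per recovery.

**Evolutionary analysis among neighboring thresholds.** Consider a population of size $N\ge3$ that evolves by pairwise imitation with selection strength $\beta>0$ [9, 10]. We say that threshold $n$ *beats* threshold $m$ if
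$$W(n,m):=\Big(1-\frac2N\Big)\big[\pi(n,n)-\pi(m,m)\big]+\pi(n,m)-\pi(m,n)>0.\tag{7}$$
This is the standard condition for one $n$-mutant to fix among $m$-residents with higher probability than the reverse [10, 11]. We also allow $N=\infty$. Then (7) is risk dominance, which for a bistable pair is the comparison of basins of attraction used in [9]. Put
$$\gamma=\frac{b+c}{(1-2/N)(b-c)}-1>0,$$
so that $\gamma=2c/(b-c)$ when $N=\infty$.

**Theorem 2.** *Fix $b>c>0$ and $3\le N\le\infty$. For all sufficiently small $\varepsilon$ there is a threshold $\hat\theta$ such that $k+1$ beats $k$ for $2\le k<\hat\theta$, and $k$ beats $k+1$ for $k\ge\hat\theta$, except for a possible tie at $k=\hat\theta$. It satisfies*
$$\Big|\hat\theta-\sqrt{\frac{\gamma}{2\varepsilon}}-\gamma\Big|\le\frac12+O(\sqrt\varepsilon).\tag{8}$$
*Suppose further that $N$ is finite, that thresholds range over $\{2,\dots,M\}$ with $M\ge\hat\theta$, and that mutations change the threshold by $\pm1$ with equal probability (those leaving the range are discarded). In the limit of rare mutations, $\hat\theta$ has maximal stationary abundance for every $\beta>0$.*

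For $N=\infty$, the favored threshold is thus asymptotic to $\sqrt{c/((b-c)\varepsilon)}$. This is the geometric mean of $1/\varepsilon$ and the equilibrium bound $c/(b-c)$ of [9].

Theorem 1 also describes play at this threshold. Residents cooperate with each other at rate $1-O(\sqrt\varepsilon)$. Against a neighboring threshold, however, $v\to1/(1+\gamma)$, which equals $(b-c)/(b+c)$ for $N=\infty$.

**Evolutionary analysis among all thresholds.** Apart from the possible tie, $\hat\theta$ is the only threshold that no neighbor beats. It may still lose to a lower, resonant threshold, which makes fewer offers than a non-resonant one would. Call a prime $i$ *forbidden* if
$$\gamma<\frac{2i}{2i-3}.$$
For $N=\infty$, this condition reads $b/c>3-3/i$.

**Theorem 3.** *Fix $b>c>0$ and $3\le N\le\infty$ such that $\gamma\ne1$ and $\gamma\ne2i/(2i-3)$ for every prime $i$. For all sufficiently small $\varepsilon$, the threshold $\hat\theta$ beats every $n\ge\hat\theta+2$. Moreover:*

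1. *If $\hat\theta-1$ is prime or has no forbidden prime factor, then $\hat\theta$ beats every $m$ with $2\le m<\hat\theta$.*
2. *Otherwise $\hat\theta$ is beaten by $\hat\theta-(\hat\theta-1)/i$, where $i$ is the least prime factor of $\hat\theta-1$.*

Barring the tie, a threshold that beats all others exists exactly in the first case. For $N=\infty$ and small $\varepsilon$, raising $b/c$ runs through the sieve of Eratosthenes:

| Benefit-to-cost ratio | $\hat\theta$ is unbeaten exactly when $\hat\theta-1$ is |
|---|---|
| $1<b/c<3/2$ | arbitrary |
| $3/2<b/c<2$ | not divisible by 2 |
| $2<b/c<12/5$ | not divisible by 2 or 3 |
| $12/5<b/c<18/7$ | not divisible by 2, 3 or 5 |
| $\vdots$ | $\vdots$ |
| $b/c>3$ | prime |

In the second case the competition is cyclic: the threshold climbs to $\hat\theta$ by single steps and is then beaten by a lower one. By (8), $\hat\theta$ takes every sufficiently large integer value as $\varepsilon\to0$. Both cases therefore occur at arbitrarily small error rates whenever some prime is forbidden.

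## Discussion

We have determined the payoffs between any two *CORE* thresholds $m,n\ge2$ at small error rates. The results prove the compatibility that Zhang et al. [9] found numerically, and they show its cost. Disagreement about the threshold, even by one unit, changes the mean recovery time from linear to quadratic.

This cost explains why an intermediate threshold is favored in our setting. Zhang et al. suggest that high thresholds are held back by their lower payoff under self-play. That loss alone is too small. For $N=\infty$, raising a threshold $k$ by one costs about $(b-c)\eta/(1+\eta k)^2$ under self-play, while it yields an advantage of about $(b+c)\eta/(1+\eta k^2)$ over threshold $k$. The advantage is the larger of the two as long as neighbors cooperate almost fully. Selection therefore raises the threshold until a fixed part of the compatibility has been lost.

Some of the ingredients have precedents in other fields. Coincidences between periodic schedules are used for neighbor discovery in wireless networks [13]. Prime periods are favored in models of periodical cicadas, where coinciding with another cycle is harmful [14]. Two independent aperiodic renewal processes coincide at a mean spacing equal to the product of their mean spacings [15], which suggests the order $mn$. Our clocks are not independent, since they react to the same errors, and their interaction produces the factor $\kappa$. The proof of Lemma 2 below adapts Kac's argument for return times [16]. Within direct reciprocity, Crane [8] found a different arithmetic structure, Christoffel words, in the optimal exploitation of a trust threshold.

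Our analysis has limits. We assume infinitely long games and implementation errors only, and we do not give numerical bounds on how small $\varepsilon$ must be. The abundance statement in Theorem 2 concerns stepwise mutations, and Theorem 3 concerns pairwise competition. Neither determines the stationary distribution when mutants are drawn from all thresholds, as in the simulations of [9]. The analogue of Theorem 1 for groups also remains open.

## Methods

**The error-free clocks (proof of Proposition 1).** Put $p_i=m_i-1$. Let $w$ be the number of consistent rounds so far minus the number of inconsistent ones. The inconsistent rounds are the offers, that is, the rounds in which some but not all players are at their thresholds.

At the start and after each offer, every index is at least two below its threshold, so the next two rounds are consistent. Hence all indices are at least 2 at each offer. Also, $w$ strictly increases from each offer to the next round in which someone is at threshold.

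An offer lowers $w$ by one. It lowers the index of an offering player $i$ by $p_i+1$, and every other index by one. So after $j$ offers of its own, player $i$ has index $w-jp_i$. It reaches its threshold when $w$ first equals $1+p_i,\ 1+2p_i,\dots$. All players first do so together at $w=1+\ell$, after $S$ inconsistent rounds. The number of rounds played is then $w+2S=\ell+2S+1$. ∎

**Self-play.** We now prove Theorem 1. Until that proof is complete, $\eta$ is below a small absolute constant and all implied constants are absolute.

If $m=n$, the indices always agree, so $U_1=U_2=0$. The mean time $t_k$ to climb from $k$ to $k+1$ satisfies $t_k=(1+\eta t_{k-1})/(1-\eta)$, with $t_{-1}=0$. Thus the mean recovery time is
$$T_m=\sum_{k=0}^{m-1}t_k,\qquad 1\le t_k\le\frac1{1-2\eta}.\tag{9}$$
Since $\kappa=1/(m-1)$, the bracket in (4) equals $m$, and Theorem 1 holds. By symmetry, we may assume from now on that $m<n$.

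**The chain of offers.** Define the *lag* as $d=(n-y)-(m-x)$, and record it in each round in which someone is at threshold. A recorded lag $d>0$ is an offer by player 1, a lag $d<0$ is an offer by player 2, and $d=0$ ends the recovery. The recorded lags form a Markov chain. The indices are equal until the first offer, so the chain starts at $d_0=q-p$. Put
$$I=\{1-p,\dots,q-1\},\qquad I^*=I\setminus\{0\},\qquad K=|I^*|=p+q-2,\qquad r=\frac{\eta}{1-\eta}.$$

Let $1\le d\le q-1$. With probability $\eta$ the round is consistent and the next recorded lag is $d-1$. We call this a *hold*. Otherwise the indices become $(0,q-d)$, with lag $d-p$. Until the next recording, the lag changes only if an inconsistent round finds exactly one index at zero. We call this a *slip*.

For $1-p\le e<d_0$, the state $(0,d_0-e)$ has lag $e$, and the nearer threshold is $\min(m,m+e)\ge2$ steps away. By the gambler's ruin formula, a slip occurs before the next recording with probability
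$$a_e=a(\min(m,m+e)),\qquad a(\lambda)=\frac{r-r^{\lambda+1}}{1-r^{\lambda+1}}.$$
The function $a$ is increasing and satisfies $r-r^{\lambda+1}\le a(\lambda)\le r$. A slip leads to $(0,d_0-e-1)$, with lag $e+1$. Once $(0,0)$ is reached, the lag stays at $d_0$ until the next recording.

The case $d<0$ is the mirror image. In summary, with $J$ the number of slips:

| Lag | With probability $\eta$ | With probability $1-\eta$ |
|---|---|---|
| $d>0$ | $d-1$ | $d-p+J\in[1-p,\ d_0]$ |
| $d<0$ | $d+1$ | $d+q-J\in[d_0,\ q-1]$ |

The chain stays in $I$, and uniformly in $d\in I^*$,
$$\Pr(J\ge1)=\eta+O(\eta^2),\qquad \Pr(J\ge j)\le r^j.\tag{10}$$
A step with no hold and no slip is *regular*. It has probability at least $(1-\eta)(1-r)=1-2\eta$.

Let $Q$ be the transition matrix restricted to $I^*$. Let $h(d)$ be the mean number of steps needed to reach $0$ from $d$, with $h(0)=0$. Then $U:=U_1+U_2=h(d_0)$.

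**Column sums.** For $e\in I^*$, put $\delta(e)=1-\sum_{d\in I^*}Q(d,e)$.

**Lemma 1.** *We have $\delta\ge0$ and $\delta(d_0)=1-O(\eta)$. For $e\ne d_0$, let $k$ be the distance from $e$ to the endpoint of $I$ on the same side of $d_0$. Then $\delta(e)=2\eta+O(\eta^2)$ if $k=0$, and $\delta(e)\le(k+1)r^{k+1}$ if $k\ge1$.*

*Proof.* Place unit mass on each point of $I^*$ and take one step. Holds deliver mass $\eta$ to each point of $I^*$ except the endpoints of $I$, which receive none.

For $1-p\le e<d_0$, the state $(0,d_0-e)$ receives mass $1-\eta$ directly from the lag $e+p$. It also receives mass $\psi_{e-1}$ by slips and passes on mass $\psi_e$ by slips, where
$$\psi_{-p}=0,\qquad \psi_e=a_e(1-\eta+\psi_{e-1})\le2r.$$
The remaining mass is recorded at $e$. Write $e=1-p+k$ and $\Delta_k=\psi_e-\psi_{e-1}$. For $e\ne0$ we obtain
$$\delta(e)=\eta\,\mathbf 1_{\{k=0\}}+\Delta_k.$$
Here $\Delta_0=(1-\eta)a_{1-p}$, which equals $\eta+O(\eta^2)$ and is at most $r$. For $k\ge1$,
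$$\Delta_k=(a_e-a_{e-1})(1-\eta+\psi_{e-1})+a_{e-1}\Delta_{k-1}.$$
Since $a_e=a(\min(m,k+2))$, we have $0\le a_e-a_{e-1}\le r^{k+2}$. Hence $0\le\Delta_k\le r^{k+1}+r\Delta_{k-1}$, and the stated bound follows by induction.

The case $e>d_0$ is symmetric. Finally, $d_0$ receives mass only from holds and slips, at most $\eta+4r$ in total. ∎

**Comparing absorption times.** Because the columns of $Q$ sum to at most one, $h$ cannot vary much along a likely path.

**Lemma 2.** *If the chain has a path of distinct states from $d\in I^*$ to $e\in I$ with probability $\alpha>0$, then $|h(d)-h(e)|\le K/\alpha$.*

*Proof.* Let $B=\{d,e\}\cap I^*$. For $u,u'\in B$, let $\tau_u$ be the mean time from $u$ to the next visit to $B\cup\{0\}$, and let $Q_B(u,u')$ be the probability that this visit is at $u'$. Then
$$h(u)=\tau_u+\sum_{u'\in B}Q_B(u,u')h(u').\tag{11}$$

By Lemma 1, the transpose of $Q$ defines a Markov chain with killing, which we call the reversed chain. Reading paths backwards shows that $\sum_{u\in B}Q_B(u,u')$ is the probability that the reversed chain started at $u'$ returns to $B$. So the columns of $Q_B$ sum to at most one.

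Similarly, fix $z\in I^*\setminus B$. The mean number of visits to $z$ before the next visit to $B\cup\{0\}$, summed over starting points in $B$, is the probability that the reversed chain reaches $B$ from $z$. It is at most one, so $\sum_{u\in B}\tau_u\le K$.

If $h(d)\ge h(e)$, which includes the case $e=0$, then (11) gives
$$(1-Q_B(d,d))\,(h(d)-h(e))\le\tau_d,$$
and $1-Q_B(d,d)\ge\alpha$. Otherwise (11) gives
$$(1-Q_B(e,e))\,(h(e)-h(d))\le\tau_e,$$
and the column bound gives $1-Q_B(e,e)\ge Q_B(d,e)\ge\alpha$. ∎

Any two adjacent points of $I$ are joined by a hold. Therefore
$$|h(d+1)-h(d)|\le K/\eta\qquad(d,\ d+1\in I).\tag{12}$$

**Counting offers.** We derive two relations between $U$ and
$$H=\eta\,[h(1-p)+h(q-1)].$$

*First relation.* Summing $h-Qh=1$ over $I^*$ gives $K=\sum_e\delta(e)h(e)$. All terms are nonnegative, so $U=O(K)$. If $p\ge2$, the two endpoints lie in $I^*\setminus\{d_0\}$. Then $H=O(K)$, and the endpoints contribute $2H+O(\eta K)$ to the sum. If $p=1$, the endpoints are $0$ and $d_0$, and $H=\eta U=O(\eta K)$.

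In both cases, Lemma 1 and (12) bound the terms other than $d_0$ and the endpoints by
$$2\sum_{k\ge1}(k+1)r^{k+1}\,\frac{H+kK}{\eta}=O(\eta K).$$
Thus $K=U+2H+O(\eta K)$, that is,
$$p+q=U+2(1+H)+O(\eta K).\tag{13}$$

*Second relation.* Identify $I$ with the residues modulo $p+q$ other than $q$, and set $h(q)=0$. A regular step is the rotation $R(d)=d+q$, whose order is $s=(p+q)/g\ge3$. Note that $R(0)=q$ and $R(q)=d_0$. For every residue $d$,
$$h(R^td)=h(d)+O(K)\qquad\text{if }0\le t\le\min(s-1,\ 1+1/\eta).\tag{14}$$
Indeed, the points $d,Rd,\dots,R^td$ are distinct. Across the two steps $0\to q\to d_0$, if they occur, $h$ changes by at most $U=O(K)$. The other steps form at most two paths of regular steps. Each path has probability at least $(1-2\eta)^{1+1/\eta}$, which is bounded below, so Lemma 2 applies.

Put $z_t=R^td_0=R^{t+1}q$. Then $z_0,\dots,z_{s-3}\in I^*$ and $z_{s-2}=0$. Let $L=\min(s-2,\lfloor1/\eta\rfloor)$. Since $q+1\equiv1-p$, equation (14) shows that for $0\le t\le L$,
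$$h(z_t-1)=h(q-1)+O(K),\qquad h(z_t+1)=h(1-p)+O(K).$$

Let $t<L$. From $z_t>0$, an irregular step leads to $z_t-1$ or to $z_{t+1}+J$ with $J\ge1$. From $z_t<0$, it leads to $z_t+1$ or to $z_{t+1}-J$. By (10) and (12), replacing $J$ by 1 changes the expectation of $h$ by $O(\eta^2)K/\eta$. So in either case
$$\mathbb E_{z_t}\big[h(\text{next lag});\ \text{the step is irregular}\big]=H+O(\eta K).$$
Let $P_t\in[(1-2\eta)^t,1]$ be the probability that the first $t$ steps from $d_0$ are regular, and let $\Sigma=\sum_{t=0}^{L-1}P_t$. Then $\Sigma$ is at least a positive absolute constant times $L$. Decomposing at the first irregular step gives
$$U=\Sigma\,\big(1+H+O(\eta K)\big)+P_L\,h(z_L).\tag{15}$$

*Solving.* Suppose first that $s-2\le1/\eta$. Then $h(z_L)=0$ and $\Sigma=s-2+O(\eta s^2)$. Since $U=O(K)$, equation (15) gives $1+H=U/(s-2)+O(\eta K)$. Substituting into (13), with $p+q=gs$, yields $U=g(s-2)+O(\eta K)$.

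Suppose instead that $s-2>1/\eta$. Then $1/\Sigma=O(\eta)$, and (15) gives $1+H=O(\eta K)$. Also $g=(p+q)/s=O(\eta K)$. By (13), again $U=g(s-2)+O(\eta K)$.

Since $g(s-2)\ge(p+q)/3$, in both cases
$$U=(1+O(\eta))(p+q-2g),\qquad U+2=(1+O(\eta))\,\kappa(p+q).\tag{16}$$

**Shares of the offers and recovery time.** By (10), the mean increment of the lag is $-(1-\eta)p+O(\eta^2)$ from a positive lag and $(1-\eta)q+O(\eta^2)$ from a negative one. The increments over a recovery sum to $p-q$. With $V_l=U_l+1/(1-\eta)$, this says that $pV_1-qV_2=O(\eta^2K)$. Put $\tilde\kappa=(V_1+V_2)/(p+q)$. Then
$$V_1=\tilde\kappa q+O(\eta^2),\qquad V_2=\tilde\kappa p+O(\eta^2),$$
and $\tilde\kappa=(1+O(\eta))\kappa$ by (16). Since $\kappa>1/3$ and $q-p\ge1$, this proves (5) and (6).

For (4), let $w$ again count consistent minus inconsistent rounds. Its mean increment is $-(1-2\eta)$ in an offer and $1-2\eta$ in any other round of a recovery. So its mean final value is $(1-2\eta)(T-2U)$.

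The difference $w-x$ changes in only three ways:

- It rises by $p$ at an inconsistent offer of player 1.
- It rises by $1$ at a consistent offer of player 1.
- It falls by $1$ at an inconsistent round with $x=0$.

Let $Z$ be the mean number of rounds of the last kind. They occur only in stretches without offers, and the mean number of such stretches is at most $U+1$. Within one stretch, their number is at most the depth of the minimum of a walk that steps down with probability $\eta$ and up otherwise. That depth has mean $r/(1-r)$, so $Z=O(\eta(U+1))$.

The recovery ends with $x=m$. Hence
$$(1-2\eta)(T-2U)=m+\big((1-\eta)p+\eta\big)U_1-Z.$$
It follows that $T=(1+O(\eta))[2U+1+p(U_1+1)]$. By (5) and (16), the bracket equals $(1+O(\eta))[\kappa(pq+2p+2q)-3]$. As $pq+2p+2q=mn+m+n-3$, Theorem 1 is proved. ∎

**Pairwise competition.** From now on, implied constants may depend on $b$, $c$ and $N$, but not on the thresholds. Let $m<n$. Equations (1), (4), (6) and (9) give
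$$\pi(n,m)-\pi(m,n)=(1+O(\eta))\,\frac{(b+c)\,\eta\,(n-m)}{1/\kappa+\eta(mn+m+n)},$$
$$\pi(m,m)-\pi(n,n)=(1+O(\eta))\,\frac{(b-c)\,\eta\,(n-m)}{(1+\eta m)(1+\eta n)}.$$
The first line uses $1\le1/\kappa<3$, and the second uses $T_n-T_m=(1+O(\eta))(n-m)$. Clearing denominators, we find that $W(n,m)$ is a positive multiple of
$$D(m,n)=F(m,n)-A(m,n)+O\big(\eta(1+\eta m)(1+\eta n)\big),\tag{17}$$
where
$$F(m,n)=\gamma+\gamma\eta(m+n)-\eta\big(1-(1+\gamma)\eta\big)mn,\qquad A(m,n)=\frac1\kappa-1=\frac{2(g-1)}{m+n-2g}.$$

**Neighboring thresholds (proof of Theorem 2).** For the pair $(k,k+1)$ we have $g=1$ and $A=0$. Put $u=k+\frac12$ and $u_*=\gamma+\sqrt{\gamma/\eta}$. Then (17) becomes
$$\frac{D(k,k+1)}\eta=(u_*-u)\big(u-\gamma+\sqrt{\gamma/\eta}\,\big)+O(1+\eta u^2).$$
For $u>2u_*$, the product is at most $-u^2/4$ and dominates the error. For $u\le2u_*$, the error is $O(1)$, while the second factor is at least $\frac12\sqrt{\gamma/\eta}$. So there is a constant $C$ such that $D(k,k+1)$ has the sign of $u_*-u$ whenever $|u-u_*|>C\sqrt\eta$. For small $\eta$, this leaves at most one $k$ undecided.

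Let $\hat\theta$ be the least $k\ge2$ with $D(k,k+1)\le0$. The stated pattern of wins follows, together with $|\hat\theta-u_*|\le\frac12+C\sqrt\eta$. Since $\sqrt{\gamma/\eta}=\sqrt{\gamma/(2\varepsilon)}+O(\sqrt\varepsilon)$, we obtain (8).

Now let $N$ be finite. Under pairwise imitation, a learner copies a role model whose payoff is higher by $f$ with probability $1/(1+e^{-\beta f})$. The ratio of the two fixation probabilities of a pair of strategies is then $\exp(\beta\sum_{j=1}^{N-1}f_j)$, where $f_j$ is the payoff difference when $j$ players use the first strategy [10]. With payoffs averaged over the other $N-1$ players, this sum equals $NW(n,m)/2$.

In the limit of rare mutations [12], the resident threshold is a birth-death chain. Its stationary distribution $\mu$ therefore satisfies
$$\frac{\mu(k+1)}{\mu(k)}=\exp\Big(\frac{\beta N}2\,W(k+1,k)\Big),$$
and is maximal at $\hat\theta$. ∎

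**All thresholds (proof of Theorem 3).** Write $\theta=\hat\theta$ and $q=\theta-1$. Terms $o(1)$ refer to $\varepsilon\to0$ and are uniform in the competing threshold. The function $F$ is symmetric, and $F(\cdot,\theta)$ is affine with slope $-\sigma$. Since $\eta\theta^2\to\gamma$,
$$\sigma=\eta\big[(1-(1+\gamma)\eta)\theta-\gamma\big]=(1+o(1))\frac\gamma q,\qquad \eta=o(\sigma).$$
The definition of $\theta$ gives $F(\theta-1,\theta)\ge-O(\eta)$ and $F(\theta+1,\theta)\le O(\eta)$.

For $n\ge\theta+2$, using $A\ge0$,
$$D(\theta,n)\le-\sigma(n-\theta-1)+O(\eta+\eta^2n)<0.$$
So $\theta$ beats $n$. It beats $\theta-1$ by definition. For $2\le m\le\theta-2$,
$$\sigma(\theta-1-m)-o(\sigma)\le D(m,\theta)+A(m,\theta)\le\sigma(\theta+1-m)+o(\sigma).\tag{18}$$
If $g=\gcd(m-1,q)=1$, then $A=0$ and $\theta$ beats $m$. This settles the case in which $q$ is prime.

If $g\ge2$, write $q=gi$ and $m-1=gj$ with $1\le j<i$. Then
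$$\theta-m=g(i-j),\qquad A=\frac{2(g-1)}{g(i+j-2)+2}.$$
Put $\varphi(i)=\gamma(2i-3)/(2i)$. This function increases to $\gamma$, and a prime $i$ is forbidden exactly when $\varphi(i)<1$.

Suppose that $q$ has no forbidden prime factor. Then $i\ge i_0$, where $i_0$ is the least prime that is not forbidden, and $\varphi(i_0)>1$ by the assumption on $\gamma$. We have $\theta-1-m\ge(g-1)(i-j)$ and
$$(i-j)(i+j-2)=(i-1)^2-(j-1)^2\ge2i-3.$$
Therefore
$$\frac{\sigma(\theta-1-m)}{A}\ge(1+o(1))\,\frac{\gamma(i-j)(i+j-2)}{2i}\ge(1+o(1))\,\varphi(i_0).$$
This ratio exceeds 1 by a fixed margin. The lower bound in (18) gives $D(m,\theta)>0$, which proves part 1.

Suppose finally that $q$ is composite and has a forbidden prime factor. Its least prime factor $i$ is then forbidden too. Take $g=q/i$ and $j=i-1$, so that $m=\theta-g$ and $\gcd(m-1,q)=g$. Since $g\ge\sqrt q\to\infty$, the upper bound in (18) is $(1+o(1))\gamma/i$, whereas $A=(1+o(1))\,2/(2i-3)$. Their ratio is $(1+o(1))\varphi(i)$.

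The supremum of $\varphi$ over forbidden primes is below 1: there are finitely many such primes if $\gamma>1$, and $\varphi<\gamma<1$ otherwise. Hence $D(m,\theta)<0$ for small $\varepsilon$, which proves part 2. ∎
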